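# Continual Release of Degree Histograms with Error $D^{3/2}$ under Pure Node Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to publish, at every time step, the degree histogram of a growing network whose degrees are bounded by a public number $D$. Song, Little, Mehta, Vinterbo and Chaudhuri gave a node private algorithm whose noise is proportional to $D^2$. Later work improved the dependence on the number $T$ of releases, but left the optimal dependence on the degree bound between $D$ and $D^2$.

We show that the correct exponent is $3/2$. For networks with at most $n$ nodes, we give an online algorithm with pure $\epsilon$-node differential privacy and error $D\sqrt{\min\{D,T\}}\,\epsilon^{-3/2}\,\mathrm{polylog}(nDT)$. We also prove a lower bound of order $D\sqrt{\min\{D,T\}}/\epsilon$, and show that some dependence on $n$ is necessary. The algorithm is not computationally efficient.

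## I. Introduction

Many sensitive networks are recorded gradually, and their summaries must be published before the record is complete. The example that motivated Song et al. [1] is an HIV transmission network. New patients are linked to earlier ones every year, and the yearly degree histogram shows how unevenly transmission is distributed. Node differential privacy [2], [3] asks that the whole series of reports conceal each patient, together with all of that patient's links.

For graph sequences of maximum degree $D$, Song et al. add noise to the differences between consecutive values of a statistic. They bound the sensitivity of the difference sequence of the degree histogram by $4D^2+2D+1$. The factor $D^2$ appears in all subsequent bounds that we know of [4], [5], whereas the lower bound in [5] is linear in $D$. Of the five statistics treated in [5], the degree histogram is the only one left with a polynomial gap.

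Two obstacles stand in the way of a better algorithm with pure differential privacy. First, one person can shift the degrees of $D$ others, and each shift is visible in up to $D$ later updates. Independent Laplace noise must pay for all of these changes. Gaussian noise pays less, but gives only approximate privacy. Second, the usual pure alternative, the exponential mechanism, normalizes a score over all outputs at once. An online algorithm must normalize at every step, and the normalizing constants depend on the data.

In this work, we overcome both obstacles. Our algorithm scores each possible output by how cheaply the degree histories of the nodes can be altered to explain it. It then cancels the normalizing constants by adjusting a small probability of stopping. The result is a pure $\epsilon$-node private online algorithm with error
$$\tilde O\big(D\sqrt{\min\{D,T\}}/\epsilon^{3/2}\big),$$
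where $\tilde O$ hides powers of $\log(nDT)$. The best earlier bound is $\tilde O(D\min\{D,T\}/\epsilon)$. A lower bound shows that the new dependence on $D$ and $T$ is optimal up to logarithmic factors once $n$ is at least a constant multiple of $D\min\{D,T\}/\epsilon$.

The result has three limitations. The running time is exponential. The upper and lower bounds for pure privacy differ by a factor $\epsilon^{-1/2}$. Finally, as in [1], [4], the domain consists of degree bounded graphs.

### A. Related Work

Fichtenberger, Henzinger and Ost [4] combined the difference sequences of [1] with the binary tree mechanism [6], [7]. For the degree histogram, this gives pure privacy with error $\tilde O(D^2/\epsilon)$, and it is the closest earlier result. Jain, Smith and Wagaman [5] removed the degree promise from the privacy guarantee at the price of approximate privacy. Their error is also quadratic in $D$, and their lower bound is $\Omega(D\log T/\epsilon)$. Aden-Ali et al. [8] give a more stable way to enforce a degree bound. Our question is the error achievable once the bound holds.

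Under approximate privacy, it is standard to gain a square root by using the $L_2$ sensitivity of a difference sequence [9], [10]. We record this routine consequence in Lemma IV.2. Under pure privacy, Hardt and Talwar [11] obtain a square root gain for linear queries known in advance. Here the queries are in effect determined by private degree histories that arrive online. The general extension theorem of Borgs et al. [12] is also offline.

Our algorithm draws on several known ideas. It samples as the exponential mechanism does [13], and its score is a convex program in the spirit of Lipschitz extensions [14]. Stopping is modeled on the sparse vector technique [15], which [5] uses to halt on unsafe graphs. We bound one normalizing constant by the stability argument for follow-the-regularized-leader [16], and track their sum with a work function [17]. The dyadic estimates follow the classical arguments of Rademacher–Menshov and Young. To our knowledge, the cancellation of normalizing constants through stopping, and the uniform bound on them in Lemma III.3, are new.

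Reconstruction attacks have given continual release lower bounds for distinct elements [9] and for fully dynamic graphs [18]. Aryanfard et al. [19] proved polynomial lower bounds for insertion-only degree histograms under edge privacy. Our lower bound belongs to this line of work, and combines Hadamard reconstruction [20] with packing [11].

## II. Preliminaries

### A. Graphs and Graph Sequences

We use the model of [1]. A graph sequence $\mathcal G=(G_1,\dots,G_T)$ is an increasing sequence of simple graphs. At time $t$ some nodes arrive, together with edges that have at least one new endpoint. Our upper bounds also allow new edges between old nodes.

An undirected sequence is *$D$-bounded* if all degrees are at most $D$. A directed sequence is *$(D_{\rm in},D_{\rm out})$-bounded* if its in-degrees and out-degrees obey these bounds. The domain consists of the bounded sequences with at most $n$ nodes. The degree bounds, $n$ and $T$ are public.

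### B. Differential Privacy

Two sequences in the domain are *neighbors* if one results from the other by deleting a node and all its edges. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-node private if
$$\mathbb P[\mathcal A(\mathcal G)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(\mathcal G')\in O]+\delta$$
for all neighbors and all measurable sets $O$ of output sequences. The case $\delta=0$ is *pure* $\epsilon$-node privacy. We assume $0<\epsilon\le1$ throughout.

### C. Graph Functions

The degree histogram $\mathrm{hist}(G)$ gives the number of nodes of degree $i$, for each $i\ge1$. The out-degree histogram is defined in the same way. As in [5], the *error* of a sequence of estimates is the largest absolute error over all times and all entries.

### D. Other Notations

Unmarked norms are $L_1$ norms, and $(a,b]$ denotes $\{a+1,\dots,b\}$. In the upper bounds we pad $T$ to a power of two and put $\ell=1+\log_2T$.

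Let $p(t)$ be $t$ minus the largest power of two dividing $t$, and let $I_t=(p(t),t]$. Every time lies in at most $\ell$ of the intervals $I_t$. The interval $(0,t]$ is the disjoint union of the at most $\ell$ intervals $I_t,I_{p(t)},\dots$.

Let $M=D+1$. We encode a graph sequence as an array $x\in\mathbb Z_M^{n\times T}$, in which $x_{u,t}$ is the number of edges that node $u$ gains at time $t$. Rows are assigned on arrival, and unused rows are zero. The analysis also uses arrays that do not come from graphs. We write $d(x,x')$ for the number of entries in which two arrays, or two rows, differ.

For a row $z$, define, modulo $M$,
$$z[t]=z_1+\dots+z_t,\qquad g_t(z)=z[t]-z[p(t)].$$
The row is *active* at time $t$ if $g_t(z)\ne0$. An array is *$k$-sparse* if each row is active at most $k$ times.

Let $(e_o)_{o\in\mathbb Z_M}$ be the standard basis of $\mathbb R^M$. The *dyadic difference sequence* of $x$ is
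$$\Delta_t(x)=\sum_u\big(e_{x_u[t]}-e_{x_u[p(t)]}\big),\qquad t=1,\dots,T.$$
Coordinates $1,\dots,D$ of $\Delta_t+\Delta_{p(t)}+\cdots$ form $\mathrm{hist}(G_t)$.

## III. Main Algorithm

The algorithm receives an array one column at a time, and releases an approximation $y_t$ of $\Delta_t(x)$ at time $t$. It must hide any change of $\kappa$ entries, and be accurate on $k$-sparse arrays. For $D$-bounded graphs we will take $\kappa=2D$ and $k=\ell\min\{D,T\}$.

**Baseline Approaches.** Between $k$-sparse arrays at distance at most $\kappa$, the sequence $\Delta$ has $L_1$ sensitivity at most $4\kappa k$, since each row contributes a vector of norm at most $2k$. Laplace noise of scale $4\kappa k/\epsilon$ therefore suffices, and gives error $\tilde O(D\min\{D,T\}/\epsilon)$. If $\epsilon k<1$, this already meets our bound. So in this section we assume $\epsilon k\ge1$.

**Our Approach.** We construct a pure private algorithm whose output is statistically close to $\Delta(x)$ plus Laplace noise of scale about $\kappa\sqrt k/\epsilon^{3/2}$. Fix $0<\beta\le1/10$ and set
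$$L=\log_2\frac{nMT}{\beta},\qquad \mu=\frac\beta n,\qquad \gamma=\frac\epsilon7,\qquad \eta=\frac{\gamma^2}{L},$$
$$\lambda=\frac{\gamma}{5\kappa},\qquad \sigma=\frac{800}{\lambda}\,\ell^2L^{3/2}\sqrt{k/\epsilon}.\tag{1}$$
Note that $L\ge\ell+1$.

A *trajectory* is a sequence $w=(w_0,\dots,w_T)$ of probability vectors on $\mathbb Z_M$ with $w_0=e_0$. We regard it as a fractional degree history. Let $S$ be the cyclic shift $Se_o=e_{o+1}$. For a row $z$ and any sequence $v=(v_0,\dots,v_T)$ of vectors in $\mathbb R^M$, define
$$\alpha^z(v)=\big(v_t-S^{z_t}v_{t-1}\big)_{t=1}^T,\qquad P_t^z=\mathrm{Id}-S^{-g_t(z)}.$$
The linear map $\alpha^z$ measures how far a history departs from the increments $z$. The *exact trajectory* $w^z_t=e_{z[t]}$ satisfies $\alpha^z(w^z)=0$, and
$$\Delta_t(x)=\sum_uP_t^{x_u}w_t^{x_u}.$$

Let $R(f)=\sum_i|f_i|^{1+1/L}$ for $f\in\mathbb R^{TM}$. Given outputs $y_1,\dots,y_t\in\mathbb R^M$ and a tuple $W=(W_u)_{u=1}^n$ of trajectories, put
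$$F_t(x,W)=\lambda\sum_uR\big(\alpha^{x_u}(W_u)\big)+\frac1\sigma\sum_{s\le t}\Big\|y_s-\sum_uP_s^{x_u}W_{u,s}\Big\|.$$
The *score* and the *log-normalizer* are
$$J_t(x)=\min_WF_t(x,W),\qquad c_t(x)=\ln\int_{\mathbb R^M}(2\sigma)^{-M}e^{J_{t-1}(x)-J_t(x)}\,dy_t.$$
We suppress the dependence of $J_t$ on $y_1,\dots,y_t$, and of $c_t$ on $y_1,\dots,y_{t-1}$.

**Lemma III.1.** *The following hold for all arrays and all outputs.*

1. *$J_0=0$, and $J_t(x)$ and $c_t(x)$ depend on $x$ only through its first $t$ columns.*
2. *$|F_t(x,W)-F_t(x',W)|\le5\lambda\,d(x,x')$ for every $W$. The same bound holds for $J_t$.*
3. *$J_t(x)\le\sigma^{-1}\sum_{s\le t}\|y_s-\Delta_s(x)\|$.*
4. *If $W$ minimizes $F_{t-1}(x,\cdot)$, then*
$$0\le c_t(x)\le\sum_{u:\,g_t(x_u)\ne0}\min\Big\{\frac4\sigma,\ \frac{16L\big(\|\alpha^{x_u}(W_u)\|+\mu\big)}{\lambda\sigma^2}\Big\}.$$

Suppose that we drew each $y_t$ with density proportional to $e^{-J_t(x)}$. The output sequence would then have density $(2\sigma)^{-MT}\exp(-J_T-\sum_tc_t)$. The term $J_T$ has low sensitivity, but we have no such guarantee for $\sum_tc_t$.

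We therefore give the algorithm a chance of stopping at each step, and reduce that chance slightly to compensate for $c_t$. A balance $B_t$ records the amount not yet compensated. To keep the balance small, the stopping rate must grow when the $c_t$ are large, while itself having low sensitivity. Both properties come from the potential defined by $K_0=0$ and
$$K_t(x)=\max_{x'}\Big\{K_{t-1}(x')+\frac{c_t(x')}{\eta}-\frac{d(x,x')}{\kappa}\Big\}.\tag{2}$$
The maximum is over all arrays, with the past outputs held fixed. By induction it is attained at an $x'$ that agrees with $x$ after column $t$, and $K_t(x)$ is determined by the first $t$ columns of $x$ and by $y_1,\dots,y_{t-1}$.

> **Algorithm 1: RefitDiff**
>
> Set $\Phi_0=1$ and $B_0=0$. For $t=1,\dots,T$:
>
> 1. Receive column $t$ of $x$, and compute $c_t=c_t(x)$ and $K_t=K_t(x)$.
> 2. Set $\Phi_t=\Phi_{t-1}+\frac\beta Te^{\gamma K_t}$ and $\Lambda_t=\ln(\Phi_t/\Phi_{t-1})$.
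> 3. Set $\pi_t=\min\{B_{t-1}+c_t,\ \gamma\Lambda_t\}$ and $B_t=B_{t-1}+c_t-\pi_t$.
> 4. With probability $1-e^{\pi_t-\Lambda_t}$, output $\bot$ and stop.
> 5. Otherwise, draw $y_t$ from the density $(2\sigma)^{-M}e^{J_{t-1}(x)-J_t(x)-c_t}$ and release it.

**Lemma III.2.** *If $d(x,x')\le\kappa$, then the probabilities of any output event of RefitDiff on $x$ and on $x'$ are within a factor $e^\epsilon$.*

It remains to show that the algorithm rarely stops. The difficulty is that $K_T$ is a maximum over all paths of arrays, which may be chosen with knowledge of the noise. The next lemma is the main estimate.

**Lemma III.3.** *Let $x$ be $k$-sparse, and let $y=\Delta(x)+Z$, where the $TM$ entries of $Z$ are independent $\mathrm{Lap}(\sigma)$ variables. With probability at least $1-\beta$, we have $K_T(x)\le\beta$.*

**Lemma III.4.** *On a $k$-sparse array $x$, the output of RefitDiff is within total variation distance $4\beta$ of $\Delta(x)+Z$.*

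The proofs are in Appendix B.

## IV. Degree Histograms

We now apply the algorithm to graph sequences. Table I summarizes the undirected case, and the proofs are in Appendix C.

**Table I.** Error for $D$-bounded sequences, with $\bar D=\min\{D,T\}$.

| | Privacy | Upper bound | Lower bound |
|---|---|---|---|
| Song et al. [1] | pure | $\tilde O(D^2\sqrt T/\epsilon)$ | |
| Fichtenberger et al. [4] | pure | $\tilde O(D^2/\epsilon)$ | $\Omega(\log T)$ |
| Jain et al. [5] | approximate, on all graphs | $\tilde O(D^2/\epsilon+1/\epsilon^3)$ | $\Omega(D\log T/\epsilon)$ |
| This work | pure | $\tilde O(D\sqrt{\bar D}/\epsilon^{3/2})$ | $\Omega(D\sqrt{\bar D}/\epsilon)$ |
| This work | approximate | $\tilde O(D\sqrt{\bar D\log(1/\delta)}/\epsilon)$ | $\Omega(D\sqrt{\bar D}/\epsilon)$ |

### A. Undirected Graphs

*1) Upper Bounds.* Our main result is the following.

**Theorem IV.1.** *Let $0<\epsilon\le1$ and $0<\beta\le1/2$. There is an online, pure $\epsilon$-node private algorithm for the degree histogram of $D$-bounded sequences with at most $n$ nodes. On every such sequence, with probability at least $1-\beta$, its error is*
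$$O\left(\frac{D\sqrt{\min\{D,T\}}}{\epsilon^{3/2}}\,\log^5\frac{nDT}{\beta}\right).$$

For comparison, Gaussian noise gives the following bound under approximate privacy.

**Lemma IV.2.** *For $0<\delta,\beta\le1/2$, there is an online $(\epsilon,\delta)$-node private algorithm whose error, with probability at least $1-\beta$, is*
$$O\Big(\epsilon^{-1}D\sqrt{\min\{D,T\}}\,\log(2T)\sqrt{\log(1/\delta)\log(DT/\beta)}\Big).$$

*2) Lower Bound.* The next theorem holds even for algorithms that see the whole sequence in advance.

**Theorem IV.3.** *Let $r=\min\{D-2,T\}$, and let $q$ be an integer with $10\le q\le r$. Suppose that $n\ge2^qrD/\epsilon$ and $0\le\delta\le\epsilon e^{-q/5}$. For every $(\epsilon,\delta)$-node private algorithm, there is a $D$-bounded sequence with at most $n$ nodes on which, with probability greater than $1/3$, the error exceeds*
$$\frac{D\sqrt{rq}}{600\,\epsilon}.$$

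The choice $q=10$ shows that Theorem IV.1 is optimal up to logarithmic factors for constant $\epsilon$. It shows the same for Lemma IV.2, for every $\epsilon\le 1$ and $\delta\le\epsilon/e^2$.

The choice $q=r$ and $\delta=0$ gives $\Omega(D\min\{D,T\}/\epsilon)$ when $n$ is exponentially large. Thus no pure privacy bound that is independent of $n$ can improve the factor $D^2$ of [1], [4] by a power of $D$.

### B. Directed Graphs

For the out-degree histogram, the sensitivity bound of [1] is $4D_{\rm out}D_{\rm in}+2D_{\rm out}+1$.

**Theorem IV.4.** *For the out-degree histogram of $(D_{\rm in},D_{\rm out})$-bounded sequences, Theorem IV.1 holds with error*
$$O\left(\frac{(D_{\rm in}+D_{\rm out})\sqrt{\min\{D_{\rm out},T\}}}{\epsilon^{3/2}}\,\log^5\frac{nD_{\rm out}T}{\beta}\right).$$
*Theorem IV.3 holds with $r=\min\{D_{\rm out}-1,T\}$, the condition $n\ge2^qr(D_{\rm in}+D_{\rm out})/\epsilon$, and the error $D_{\rm in}\sqrt{rq}/(600\epsilon)$.*

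For constant $\epsilon$, these bounds agree up to logarithmic factors when $D_{\rm in}\ge D_{\rm out}$.

## V. Conclusion

For constant $\epsilon$, and for $n$ at least a constant multiple of $D\min\{D,T\}$, the optimal error for continually releasing the degree histogram under pure node privacy is $D\sqrt{\min\{D,T\}}$, up to powers of $\log(nDT)$. It remains open whether this error can be reached in polynomial time, and whether $\epsilon^{-3/2}$ can be replaced by $\epsilon^{-1}$.

## Appendix A. Notations and Basic Facts

For $0\le j<\ell$, let $\mathcal D_j$ be the partition of $(0,T]$ into intervals of length $2^j$. The members of these partitions are the *dyadic intervals*.

Unrolling the definition of $\alpha^z$ gives, for $0\le a\le t\le T$,
$$v_t=S^{z[t]-z[a]}v_a+\sum_{i=a+1}^tS^{z[t]-z[i]}\alpha^z(v)_i.\tag{3}$$
If $v$ is a difference of two trajectories, then $v_0=0$, and so
$$\|v_t\|\le\min\Big\{2,\ \sum_{i\le t}\|\alpha^z(v)_i\|\Big\}.\tag{4}$$
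For any $v$ and any two rows $z,z'$,
$$\|\alpha^z(v)_i-\alpha^{z'}(v)_i\|\le2\|v_{i-1}\|\cdot\mathbb 1(z_i\ne z'_i).\tag{5}$$
If $w$ is a trajectory, then $\alpha^z(w)\in[-1,1]^{TM}$. On this cube, $R$ is $2$-Lipschitz in the $L_1$ norm.

**Lemma A.1.** *If $W$ minimizes $F_t(x,\cdot)$, then every tuple $W'$ of trajectories satisfies*
$$F_t(x,W')\ge J_t(x)+\frac{\lambda}{4L}\sum_u\frac{\|\alpha^{x_u}(W'_u-W_u)\|^2}{\|\alpha^{x_u}(W_u)\|+\|\alpha^{x_u}(W'_u)\|+\mu}.$$

*Proof.* For $s\ge0$ we have $s^{1-1/L}\le2(s+2^{-L})$, as is seen by treating $s\ge2^{-L}$ and $s<2^{-L}$ separately. The function $|s|^{1+1/L}$ has a locally absolutely continuous derivative. For $s\ne0$, its second derivative is at least
$$\frac{|s|^{1/L-1}}{L}\ge\frac1{2L(|s|+2^{-L})}.$$
Write $\mathcal B(f',f)=R(f')-R(f)-\langle\nabla R(f),f'-f\rangle$. Taylor's formula, the Cauchy–Schwarz inequality and the identity $TM2^{-L}=\mu$ give
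$$\mathcal B(f',f)\ge\sum_i\frac{(f'_i-f_i)^2}{4L(|f_i|+|f'_i|+2^{-L})}\ge\frac{\|f'-f\|^2}{4L(\|f\|+\|f'\|+\mu)}.$$

Now consider the function
$$W'\mapsto F_t(x,W')-\lambda\sum_u\mathcal B\big(\alpha^{x_u}(W'_u),\alpha^{x_u}(W_u)\big).$$
It is convex, because the terms involving $R$ have been replaced by affine ones. At $W$, it has the same value and the same one-sided directional derivatives as $F_t(x,\cdot)$. Hence $W$ minimizes it over the convex set of tuples of trajectories, and the lemma follows. ∎

## Appendix B. Proofs of Section III

### A. The Score

*Proof (of Lemma III.1).*

(1) The error terms of $F_t$, and the first $t$ blocks of each $\alpha^{x_u}(W_u)$, involve only times up to $t$. The later blocks contribute a nonnegative amount. They can be made zero by setting $W_{u,s}=S^{x_{u,s}}W_{u,s-1}$ for $s>t$.

(2) Suppose that one entry $(u,i)$ changes. By (5), $\alpha^{x_u}(W_u)$ changes by at most $2$, so the first term of $F_t$ changes by at most $4\lambda$. The vector $P_s^{x_u}W_{u,s}$ changes only if $i\in I_s$, and then by at most $2$. The total change is at most $4\lambda+2\ell/\sigma\le5\lambda$. For general $x,x'$, change one entry at a time.

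(3) Evaluate $F_t$ at the exact trajectories.

(4) Let $\hat y=\sum_uP_t^{x_u}W_{u,t}$, and let $\Gamma$ be the claimed upper bound. Neither depends on $y_t$. We show that for all $y_t$,
$$\frac{\|y_t-\hat y\|}{\sigma}-\Gamma\le J_t(x)-J_{t-1}(x)\le\frac{\|y_t-\hat y\|}{\sigma}.\tag{6}$$
Integrating over $y_t$ then gives $0\le c_t\le\Gamma$.

The right inequality follows by evaluating $F_t$ at $W$. For the left one, take any $W'$ and put
$$N_u=\|\alpha^{x_u}(W'_u-W_u)\|,\qquad A_u=\|\alpha^{x_u}(W_u)\|+\mu.$$
The vector $P_t^{x_u}(W'_{u,t}-W_{u,t})$ is zero if row $u$ is inactive at time $t$. Otherwise, by (4), its norm is at most $\min\{4,2N_u\}$. Lemma A.1 at time $t-1$ and the triangle inequality give
$$F_t(x,W')\ge J_{t-1}(x)+\frac{\|y_t-\hat y\|}{\sigma}-\sum_{u:\,g_t(x_u)\ne0}\left[\frac{\min\{4,2N_u\}}{\sigma}-\frac{\lambda N_u^2}{4L(2A_u+N_u)}\right].$$
Each bracket is at most $4/\sigma$. If $N_u\ge2A_u$, the bracket is at most $2N_u/\sigma-\lambda N_u/(8L)\le0$, since $\lambda\sigma\ge16L$. If $N_u<2A_u$, it is at most
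$$\frac{2N_u}{\sigma}-\frac{\lambda N_u^2}{16LA_u}\le\frac{16LA_u}{\lambda\sigma^2}.$$
This proves (6). ∎

### B. Privacy

*Proof (of Lemma III.2).* Fix the outputs. Definition (2) gives
$$K_t(x)\ge K_{t-1}(x)+\frac{c_t(x)}{\eta},\qquad|K_t(x)-K_t(x')|\le\frac{d(x,x')}{\kappa}.\tag{7}$$
In particular, $K_t$ is nonnegative and nondecreasing in $t$.

We first show that $0\le B_t\le\gamma$ for every input and all outputs. Nonnegativity is clear. Suppose that $B_t>0$, and let $s<t$ be the last earlier time with $B_s=0$. Then $\pi_i=\gamma\Lambda_i$ for all $i\in(s,t]$, so by (7),
$$B_t=\sum_{i=s+1}^tc_i-\gamma\ln\frac{\Phi_t}{\Phi_s}\le\eta(K_t-K_s)-\gamma\ln\frac{\Phi_t}{\Phi_s}.$$
By monotonicity, $\Phi_s\le2e^{\gamma K_s}$. Also $\Phi_t\ge(\beta/T)e^{\gamma K_t}$. Since $\ln(2T/\beta)\le L$, it follows that
$$\gamma(K_t-K_s)\le\ln(\Phi_t/\Phi_s)+L.$$
Substituting this bound, with $\eta=\gamma^2/L$ and $L\ge1$, gives $B_t\le\gamma$.

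Next, multiply the continuation probabilities in Step 4 by the densities in Step 5. The event that the algorithm completes $t$ steps with outputs $y_1,\dots,y_t$ has density
$$U_t(x)=(2\sigma)^{-Mt}\exp\Big(-J_t-\sum_{s\le t}(c_s-\pi_s+\Lambda_s)\Big)=\frac{(2\sigma)^{-Mt}e^{-J_t-B_t}}{\Phi_t}.\tag{8}$$
Let $d(x,x')\le\kappa$. When $x$ is replaced by $x'$, each of $J_t$, $B_t$ and $\ln\Phi_t$ changes by at most $\gamma$. These three claims follow from Lemma III.1(2), the bound just proved, and (7), respectively. Hence $U_t(x)\le e^{3\gamma}U_t(x')$. Taking $t=T$ covers the runs that never stop.

A run that stops at time $t$ has density $U_{t-1}(x)(1-e^{\pi_t-\Lambda_t})$. Put
$$h_t=1-e^{-\Lambda_t}=\frac{\beta e^{\gamma K_t}}{T\,\Phi_t}.$$
We have $0\le\pi_t\le\gamma\Lambda_t$, and $1-e^{-s}$ is concave and vanishes at $0$. Therefore
$$(1-\gamma)h_t\le1-e^{\pi_t-\Lambda_t}\le h_t.$$
By (7), $h_t$ changes by a factor of at most $e^{2\gamma}$ between $x$ and $x'$. The two densities of the run are thus within a factor $e^{5\gamma}/(1-\gamma)\le e^{7\gamma}=e^\epsilon$. Integrating over an output event completes the proof. ∎

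### C. Accuracy

*Proof (of Lemma III.3).* We first identify a likely event for the noise. On this event, we bound the sum of the log-normalizers along every path of arrays in terms of the length of the path.

**Step 1: the noise.** Let $\zeta_s\in\{\pm1\}^M$ be the vector of signs of $Z_s$. For an interval $I$, let $k_u(I)$ be the number of times in $I$ at which $x_u$ is active. For $o\in\mathbb Z_M$, the expression
$$\sum_{s\in I}\big\langle\zeta_s,P_s^{x_u}e_{o+x_u[s]}\big\rangle=\sum_{s\in I}\Big(\zeta_s\big(o+x_u[s]\big)-\zeta_s\big(o+x_u[p(s)]\big)\Big)\tag{9}$$
is a sum of $2k_u(I)$ independent uniform signs. By Hoeffding's inequality, its absolute value exceeds $3\sqrt{k_u(I)L}$ with probability at most $2e^{-2L}$.

There are at most $nMT^2$ triples $(u,o,I)$, and $e^{-L}\le\beta/(nMT)$. So with probability at least $1-\beta$, every sum (9) has absolute value at most $3\sqrt{k_u(I)L}$. We assume this from now on. The rest of the argument is deterministic.

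Define
$$\xi_{u,I}(v)=\sum_{s\in I}\langle\zeta_s,P_s^{x_u}v_s\rangle.$$
Let $v$ be a difference of two trajectories, and let $z$ be any row that differs from $x_u$ in at most $j$ positions of $I=(a,b]$. We claim that
$$|\xi_{u,I}(v)|\le3\sqrt{k_u(I)L}\,\big(\|\alpha^z(v)\|+4j\big).\tag{10}$$

To see this, put $f_a=v_a$, and $f_i=\alpha^{x_u}(v)_i$ for $i\in I$. By (3),
$$\xi_{u,I}(v)=\sum_{i=a}^b\sum_{o\in\mathbb Z_M}f_i(o)\sum_{s\in I,\ s\ge i}\big\langle\zeta_s,P_s^{x_u}e_{o-x_u[i]+x_u[s]}\big\rangle.$$
Each innermost sum has the form (9) on a subinterval of $I$. By (4), $\|f_a\|\le\sum_{i\le a}\|\alpha^z(v)_i\|$. By (5) and $\|v_{i-1}\|\le2$,
$$\sum_{i\in I}\|f_i\|\le\sum_{i\in I}\|\alpha^z(v)_i\|+4j.$$
Together these prove (10).

**Step 2: paths.** Unrolling (2) shows that $K_T(x)$ is the maximum of
$$\frac1\eta\sum_{t=1}^Tc_t(x^{t-1})-\frac m\kappa,\qquad\text{where }m=\sum_{t=1}^Td(x^{t-1},x^t),$$
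over all sequences of arrays $x^0,\dots,x^T$ with $x^T=x$. Fix such a sequence. Since $\kappa\ge1$, it suffices to prove
$$\sum_{t=1}^Tc_t(x^{t-1})\le\frac\eta\kappa(m+\beta).\tag{11}$$

Let $m_u(I)=\sum_{t\in I}d(x_u^{t-1},x_u^t)$ and $m_u=m_u((0,T])$, so that $m=\sum_um_u$. Let $Q_u$ be the set of positions at which some $x_u^t$ differs from $x_u$. Then $|Q_u|\le m_u$.

Call a pair $(u,s)$ *touched* if $I_s$ meets $Q_u$. There are at most $\ell m$ touched pairs. If $(u,s)$ is not touched, then $g_s(x_u^t)=g_s(x_u)$ for every $t$.

For $0\le t\le T$, let $W^t$ minimize $F_t(x^t,\cdot)$. Define
$$\rho_u^t=\|\alpha^{x_u^t}(W_u^t)\|,\qquad A_u=\mu+m_u+\max_t\rho_u^t.$$
Note that $\rho_u^0=0$. In view of Lemma III.1(4), our task is to bound $\sum_uA_u$.

For a dyadic interval $I=(a,b]$, let $N_u(I)=\|\alpha^{x_u^a}(W_u^b-W_u^a)\|$. Put
$$V_u=\sum_{I\text{ dyadic}}N_u(I)^2,\qquad E_u=\frac{V_u}{A_u},\qquad E=\sum_uE_u.$$
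By (5),
$$\|\alpha^{x_u^a}(W_u^b)-\alpha^{x_u^b}(W_u^b)\|\le2m_u(I),\tag{12}$$
and so $\rho_u^b\le\rho_u^a+N_u(I)+2m_u(I)$. Splitting $(0,t]$ into at most $\ell$ dyadic intervals and applying Cauchy–Schwarz gives $\rho_u^t\le2m_u+\sqrt{\ell V_u}$. Thus $A_u\le\mu+3m_u+\sqrt{\ell V_u}$. Since also $\sqrt{\ell V_u}\le(A_u+\ell E_u)/2$, we conclude that
$$\max\big\{A_u,\sqrt{\ell V_u}\big\}\le2\mu+6m_u+\ell E_u.\tag{13}$$

**Step 3: correlation of the minimizers with the noise.** For each level $j$, define
$$X_{u,j}=\sum_{I=(a,b]\in\mathcal D_j}\xi_{u,I}\big(W_u^b-w^{x_u}\big).$$
At the top level, (10) with $z=x_u=x_u^T$ gives $|X_{u,\ell-1}|\le3\sqrt{kL}\,A_u$. For $j<\ell-1$,
$$X_{u,j+1}-X_{u,j}=\sum_{(I,I')}\xi_{u,I}\big(W_u^{b'}-W_u^b\big),$$
where $I=(a,b]$ and $I'=(b,b']$ range over the left and right halves of the intervals in $\mathcal D_{j+1}$. By (10) with $z=x_u^b$, the absolute value of each term is at most
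$$3\sqrt{k_u(I)L}\,\big(N_u(I')+4|Q_u\cap I|\big).$$
Summed over the pairs $(I,I')$ at all levels,
$$\sum k_u(I)\le\ell k,\qquad\sum N_u(I')^2\le V_u,\qquad\sum|Q_u\cap I|\le\ell m_u.$$
Cauchy–Schwarz, the bound $k_u(I)\le k$, and (13) now give, for every $j$,
$$|X_{u,j}|\le3\sqrt{kL}\,\big(A_u+\sqrt{\ell V_u}+4\ell m_u\big)\le48\,\ell\sqrt{kL}\,(\mu+m_u+E_u).\tag{14}$$

**Step 4: the bound on $E$.** Let $I=(a,b]$ be dyadic. Apply Lemma A.1 to $F_a(x^a,\cdot)$ with $W'=W^b$. By (12), the denominator for row $u$ is at most $2A_u$. Then use Lemma III.1(2) to replace $x^a$ by $x^b$. This gives
$$\begin{aligned}
\frac\lambda{8L}\sum_u\frac{N_u(I)^2}{A_u}
&\le F_a(x^a,W^b)-J_a(x^a)\\
&\le J_b(x^b)-J_a(x^a)+5\lambda\sum_um_u(I)-\frac1\sigma\sum_{s\in I}\Big\|y_s-\sum_uP_s^{x_u^b}W_{u,s}^b\Big\|.
\end{aligned}$$
The $L_1$ norm of a vector is at least its inner product with $\zeta_s$. Since $y_s=Z_s+\sum_uP_s^{x_u}w_s^{x_u}$, each norm in the last sum is at least
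$$\|Z_s\|-\sum_u\big\langle\zeta_s,P_s^{x_u}(W^b_{u,s}-w_s^{x_u})\big\rangle-2\,\big|\{u:(u,s)\text{ is touched}\}\big|.$$

Sum over $I\in\mathcal D_j$. The scores telescope to $J_T(x)$, which is at most $\sum_s\|Z_s\|/\sigma$ by Lemma III.1(3). Using (14), $n\mu=\beta$ and $2\ell/\sigma\le\lambda$, we obtain
$$\begin{aligned}
\frac\lambda{8L}\sum_u\sum_{I\in\mathcal D_j}\frac{N_u(I)^2}{A_u}
&\le5\lambda m+\frac{2\ell m}\sigma+\frac1\sigma\sum_uX_{u,j}\\
&\le6\lambda m+\frac{48\,\ell\sqrt{kL}}\sigma(\beta+m+E).
\end{aligned}$$
Now sum over the $\ell$ levels. By (1),
$$E\le48L\ell m+\frac{384\,\ell^2L^{3/2}\sqrt k}{\lambda\sigma}(\beta+m+E)\le48L\ell m+\frac{\beta+m+E}2.$$
Hence $E\le97L\ell(m+\beta)$. Together with (13) and $L\ge2$, this gives
$$\sum_uA_u\le100L\ell^2(m+\beta).\tag{15}$$

**Step 5: the log-normalizers.** Apply Lemma III.1(4) to $c_t(x^{t-1})$, with the minimizer $W^{t-1}$. A pair $(u,t)$ contributes only if it is touched or the true row $x_u$ is active at time $t$. We use the bound $4/\sigma$ for touched pairs, and $16LA_u/(\lambda\sigma^2)$ for the others. By (15),
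$$\sum_{t=1}^Tc_t(x^{t-1})\le\frac{4\ell m}\sigma+\frac{16kL}{\lambda\sigma^2}\sum_uA_u\le\lambda\left(\frac{4\ell}{\lambda\sigma}+\frac{1600\,kL^2\ell^2}{(\lambda\sigma)^2}\right)(m+\beta).$$
Since $\epsilon k\ge1$, we have $\sqrt{k/\epsilon}\ge1/\epsilon$. By (1), the two terms in parentheses are therefore at most $\epsilon/(200L)$ and $\epsilon/(400L)$. On the other hand, $\eta/\kappa=5\lambda\epsilon/(7L)$. This proves (11), and with it the lemma. ∎

*Proof (of Lemma III.4).* Let $\varphi$ be the density of $\Delta(x)+Z$, and let $\mathcal Y$ be the set of $y$ for which $K_T(x)\le\beta$. By Lemma III.3, $\int_{\mathcal Y}\varphi\ge1-\beta$.

For $y\in\mathcal Y$, (7) gives
$$B_T\le\sum_tc_t(x)\le\eta K_T\le\beta,\qquad\Phi_T\le1+\beta e^{\gamma\beta}\le1+2\beta.$$
By (8) and Lemma III.1(3), on $\mathcal Y$ we have
$$U_T(x)\ge\frac{e^{-\beta}}{1+2\beta}\,\varphi(y)\ge(1-3\beta)\varphi(y).$$
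The two distributions therefore share mass at least $(1-3\beta)(1-\beta)\ge1-4\beta$. ∎

## Appendix C. Proofs of Section IV

### A. Undirected Graphs

*Proof (of Theorem IV.1).* Each row of the array of a $D$-bounded sequence has at most $\min\{D,T\}$ nonzero entries. The array is therefore $k$-sparse with $k=\ell\min\{D,T\}$.

Both $\Delta(x)$ and the output distribution of RefitDiff are invariant under permutations of the rows. When comparing neighboring sequences, we may thus give every common node the same row in both arrays. Deleting a node changes at most $D$ entries of its own row, and one entry in each of at most $D$ other rows. So we may take $\kappa=2D$.

If $\epsilon k\ge1$, run RefitDiff, which is $\epsilon$-node private by Lemma III.2. If $\epsilon k<1$, release $y_t=\Delta_t(x)+Z_t$, with independent Laplace noise of the scale $\sigma$ in (1). In that case $\sigma\ge4\kappa k/\epsilon$, so the Laplace mechanism [2] gives $\epsilon$-node privacy.

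At time $t$, publish coordinates $1,\dots,D$ of $y_t+y_{p(t)}+\cdots$, or zeros if the algorithm has stopped. This is online post-processing.

When $y=\Delta(x)+Z$, the error in each entry is a sum of at most $\ell$ independent $\mathrm{Lap}(\sigma)$ variables. Each such variable $Y$ satisfies $\mathbb E\,e^{Y/(2\sigma)}=4/3$. Hence the sum exceeds $6\sigma L$ in absolute value with probability at most $2(4/3)^\ell e^{-3L}\le e^{-L}$.

Take a union bound over the at most $TM$ entries, and apply Lemma III.4. With probability at least $1-5\beta$, the error is at most
$$6\sigma L=O\Big(D\sqrt{\min\{D,T\}}\;\ell^{5/2}L^{5/2}\,\epsilon^{-3/2}\Big).$$
Replacing $\beta$ by $\beta/5$ and using $\ell\le L$ proves the theorem. ∎

*Proof (of Lemma IV.2).* Take $k$ and $\kappa$ as above. Each row contributes to $\Delta$ a vector of $L_2$ norm at most $\sqrt{2k}$, so $\Delta$ has $L_2$ sensitivity at most $2\kappa\sqrt{2k}$.

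Independent Gaussian noise, with standard deviation a constant times the $L_2$ sensitivity times $\sqrt{\log(1/\delta)}/\epsilon$, gives $(\epsilon,\delta)$-privacy [15, Theorem A.1]. Each histogram entry accumulates at most $\ell$ noise terms. The Gaussian tail bound and a union bound over the $DT$ entries finish the proof. ∎

*Proof (of Theorem IV.3).* Let $N$ be the largest power of two with $Nq\le r$, and let $H$ be an $N\times N$ Hadamard matrix. Let $\nu=\lfloor q/(10\epsilon)\rfloor\ge1$. Then $N\ge r/(2q)$ and $\nu\ge q/(20\epsilon)$. Identify the times $t=1,\dots,Nq$ with the pairs $(j,c)\in[N]\times[q]$.

We encode a secret matrix $s\in\{\pm1\}^{N\times q}$, with rows $s_i$, as a graph sequence $\mathcal G(s)$. For each $i\in[N]$ and $v\in\{\pm1\}^q$, it contains $\nu$ disjoint copies of the following gadget.

- There are $D$ *members*, which arrive at time $1$.
- There are *helpers*, each adjacent to all $D$ members. By time $t=(j,c)$, exactly $t-1+(1+H_{ji}v_c)/2$ helpers have arrived. This number is nondecreasing in $t$.
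- If $v=s_i$, there is also one *hub*, which arrives at time $1$ and is adjacent to all $D$ members.

Nothing arrives after time $Nq$. Helpers and hubs have degree $D$, and members have degree at most $r+1\le D-1$. The number of nodes is at most $N2^q\nu\cdot2D\le n$. So $\mathcal G(s)$ lies in the domain, as does every sequence obtained from it by deleting hubs.

At time $t=(j,c)$, a node has degree $t+1$ exactly when it is a member of a gadget that has a hub and satisfies $H_{ji}v_c=1$. Hence
$$\mathrm{hist}(G_t)(t+1)=\frac{\nu D}2\big(N+(Hs)_{jc}\big).\tag{16}$$

Suppose that on every input, with probability at least $2/3$, the error is at most $\nu D\sqrt N/20$. Solving (16) with the published estimates gives a matrix $Y$. On a successful run, every entry of $Y-Hs$ has absolute value at most $\sqrt N/10$. In the Frobenius norm,
$$\big\|N^{-1}H^{\mathsf T}Y-s\big\|_F^2=N^{-1}\|Y-Hs\|_F^2\le\frac{Nq}{100}.$$
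Let $\hat s$ be the entrywise sign of $H^{\mathsf T}Y$, with ties broken by a fixed rule. On a successful run, it has at most $Nq/100$ wrong entries.

Call row $i$ *recovered* if $\hat s_i$ has at most $q/10$ wrong entries. A successful run recovers at least $9N/10$ rows. So for uniformly random $s$, some fixed row $i$ is recovered with probability at least $\frac23\cdot\frac9{10}=0.6$.

Now delete the $\nu$ hubs associated with this row. The resulting sequence does not depend on $s_i$. On that input, Hoeffding's inequality shows that row $i$ is recovered with probability at most $e^{-0.32q}$. Apply the privacy inequality $\nu$ times for each fixed $s$, and average over $s$. The probability of recovering row $i$ from $\mathcal G(s)$ is then at most
$$e^{\nu\epsilon}\big(e^{-0.32q}+\nu\delta\big)\le e^{-0.22q}+\frac q{10}e^{-q/10}\le e^{-2.2}+e^{-1}<0.5.$$
This is a contradiction. The theorem follows because
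$$\frac{\nu D\sqrt N}{20}\ge\frac{D\sqrt{rq}}{400\sqrt2\,\epsilon}\ge\frac{D\sqrt{rq}}{600\,\epsilon}.\qquad∎$$

### B. Directed Graphs

*Proof (of Theorem IV.4).* For the upper bound, let $x_{u,t}$ count the out-edges that $u$ gains at time $t$. Take $M=D_{\rm out}+1$ and $k=\ell\min\{D_{\rm out},T\}$. Deleting a node changes at most $D_{\rm out}$ entries of its own row, and one entry in each of at most $D_{\rm in}$ other rows. The proof of Theorem IV.1 therefore applies with $\kappa=D_{\rm in}+D_{\rm out}$.

For the lower bound, give each gadget $D_{\rm in}$ members, and direct all edges away from the members. Helpers and hubs then have in-degree $D_{\rm in}$ and out-degree $0$. Members have in-degree $0$ and out-degree at most $r+1\le D_{\rm out}$. Each gadget has at most $D_{\rm in}+D_{\rm out}$ nodes. Equation (16) holds for the out-degree histogram with $D_{\rm in}$ in place of $D$, and the rest of the proof of Theorem IV.3 is unchanged. ∎
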